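# Scheduled Terra: Universal Domain Generation from the Exact Denoisers of Two Generic Centered Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

The time-varying low-rank adapter Terra fits a diffusion model to two domains and uses a scalar time variable $t$ to move between them. We ask which other domains such a model can generate if $t$ may change from one denoising step to the next. We work in dimension $d\ge2$, with a denoiser that is affine in $t$ and exact at $t=0$ and $t=1$. The two domains are compactly supported, centered, and satisfy an explicit generic condition on their second and third moments. We prove that the DDIM sampler can then approximate **every** compactly supported distribution, with no further training, inversion or added noise. Wasserstein error $\varepsilon$ takes $\varepsilon^{-d-o(1)}$ steps, with integer values of $t$ of size polynomial in $1/\varepsilon$. The exponent is optimal among schedules with $O(\log(1/\varepsilon))$ bits per step. Every Wasserstein geodesic between compactly supported distributions can be generated from shared noise at the same rate. The main tool is a theorem on Euler steps of a single vector field: near a generic zero with real eigenvalues, their compositions realize every Taylor polynomial that fixes the zero and has an invertible linear part that is diagonal in the eigenbasis.

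## 1 Introduction

Low-rank adapters [11] are a standard way to specialize a diffusion model to one domain. Zhuang et al. [22] introduced Terra, whose weight update $W_{\rm up}(tW_{\rm mid}+I)W_{\rm down}$ is trained on a source domain at $t=0$ and a target domain at $t=1$. They use other values of the time variable to generate domain flows and, in a multi-domain variant, to synthesize domains that were never observed.

Both uses raise the same question: *which domains can one trained adapter generate?* The theory in [22] shows that Terra can fit two target maps in a deep linear network. It does not treat the sampler or the generated distributions.

A constant $t$ gives only a curve of distributions. However, a sampler calls the network many times, and each call can use its own $t$. Every call still combines the same two denoisers through a single number, so one might expect the output to remain some blend of the two training domains.

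We show that this expectation is wrong when the denoiser is affine in $t$ and exact at the endpoints, and $t$ may leave $[0,1]$. Our contributions in this model are as follows.

- **Universality.** For two generic centered domains of compact support in dimension $d\ge 2$, a schedule of $t$ reproduces any $N$ weighted points of a fixed ball to accuracy $\varepsilon$ in $N(N/\varepsilon)^{o(1)}$ DDIM steps (Theorem 1).
- **A mechanism.** Large Euler steps of one generic vector field generate a full group of Taylor polynomials, although the flow of that field is one-dimensional (Theorem 2).
- **Domain flows.** Every compactly supported domain, and every Wasserstein geodesic between two such domains, is generated in $\varepsilon^{-d-o(1)}$ steps (Corollary 1).
- **Limits.** The exponent is optimal at logarithmic precision. Neither centering nor genericity can simply be removed (Propositions 2 and 3).

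These are results on expressive power. The schedules are far from practical ones, as Appendix B explains.

## 2 Related Work

**Expressive Power of Adapters.** Zeng and Lee [21] bound the LoRA rank needed to represent a given target network, and Zhuang et al. [22] extend the linear case to two targets. In both works the adapter depends on the targets. Here the adapter is fixed before the target is chosen.

**Guidance Schedules.** An affine combination of two denoisers is also the form of classifier-free guidance [10]. With a constant weight, guidance generally does not sample the corresponding geometric mixture of densities [6]. Varying the weight along the trajectory [13], learning guidance schedules [5], and alternating two models through inversion [4] all help empirically. We know of no earlier universality theorem for the weight schedule of a fixed pair of denoisers.

**Controllability of Flows.** Five generic vector fields with free controls interpolate generic finite data [8]. Approximation of maps and measures is known for suitable Lie-generating families [1], for a designed vocabulary of $O(d^2)$ flow maps [7], and for affine-invariant control families [2]. One-neuron fields with $2d+1$ free parameters transport measures with explicit bounds on the number of switches [17, 3]. All of these constructions use several controlled fields. Our sampler has one controlled field, which is dictated by the data, and its noise level moves in only one direction.

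Our proof borrows several ideas. The maximal-rank argument is standard in accessibility theory [12]. Steps near reciprocal eigenvalues come from Richardson iteration [20]. The commutator argument follows the theory of subsemigroups of nilpotent Lie groups [9]. The coordinates in Eq. (4) are those of stochastic localization [15], and the final lookup table resembles constructions for narrow networks [16].

## 3 Methodology

### 3.1 Preliminary

Let $\mu_0,\mu_1$ be compactly supported probability measures on $\mathbb R^d$, with $d\ge2$. Write $Z\sim\mathcal N(0,I)$, and let $B_R$ be the closed ball of radius $R$ about the origin. The exact denoisers are
$$D_j(x,\sigma)=\mathbb E[X\mid X+\sigma Z=x],\qquad X\sim\mu_j \text{ independent of } Z.$$
They minimize the two terms of Terra's training loss. We study the model
$$D_t=D_0+t(D_1-D_0),\qquad t\in\mathbb R. \tag{1}$$
The dependence on $t$ is exactly affine when the linear form of Terra acts on the output layer, or when the network is linearized in its weights.

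A *schedule* with $S$ steps consists of noise levels $\sigma_0>\dots>\sigma_S=0$ and times $t_0,\dots,t_{S-1}$. Starting from $x_0=\sigma_0Z$, DDIM [18] computes
$$x_{s+1}=D_{t_s}(x_s,\sigma_s)+\frac{\sigma_{s+1}}{\sigma_s}\big(x_s-D_{t_s}(x_s,\sigma_s)\big). \tag{2}$$
We write $G(Z)=x_S$ for the output. The schedule does not depend on $Z$.

### 3.2 Scheduled Terra

For centered domains, define
$$H_{ij}=\int x_ix_j\,d(\mu_1-\mu_0),\qquad T_{ijk}=\int x_ix_jx_k\,d(\mu_1-\mu_0),\qquad \omega_i=\sum_jT_{ijj}.$$
We use orthonormal coordinates in which $H=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$.

**Assumption 1.** Both domains have mean zero. The $\lambda_i$ are distinct and nonzero, and every $T_{ijk}$ and every $\omega_i$ is nonzero.

Centering needs no retraining: if $\mu_j$ has mean $\bar x_j$, then $D_j(x+\bar x_j,\sigma)-\bar x_j$ is the exact denoiser of the centered domain. The other conditions are generic.

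**Proposition 1.** (Genericity) *For centered domains, Assumption 1 fails only on the zero set of a nonzero polynomial in $(H,T)$. It holds for the centered empirical measures of Lebesgue-almost every pair of training sets of sizes $N_0\ge1$ and $N_1\ge d+1$.*

**Theorem 1.** (The Expressive Power of Scheduled Terra) *Consider the model (1) under Assumption 1. Fix $R>0$ and $\delta\in(0,1]$. There is a constant $C=C(\mu_0,\mu_1,R,\delta)$ with the following property.*

*For all integers $N\ge1$ and $n\ge\max\{N,C\}$, and every probability vector $(\pi_1,\dots,\pi_N)$, there is a map $\iota:\mathbb R^d\to\{1,\dots,N\}$ with $\mathbb P(\iota(Z)=i)=\pi_i$. For all $b_1,\dots,b_N\in B_R$, some schedule with at most $Nn^{\delta}$ steps satisfies*
$$\big(\mathbb E\,|G(Z)-b_{\iota(Z)}|^2\big)^{1/2}\le 1/n .$$
*Its times are integers with $|t_s|\le n^C$. Its noise levels do not depend on the $\pi_i$ or the $b_i$.*

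For example, $\mu_0$ may consist of one point and $\mu_1$ of $d+1$ generic points. After centering, these $d+2$ training points suffice for every target.

### 3.3 The Mechanism: Large Steps of One Vector Field

A very short step with a very large $t$ acts, in rescaled coordinates, as an Euler step $\phi_u=\mathrm{id}+uf$. Here $f$ is the difference of the two denoisers at high noise, and $u$ is any real number. Centering gives $f(0)=0$.

The usual Lie bracket constructions do not apply, because the flows of one field commute. Euler steps do not commute, but
$$\phi_{-u}\circ\phi_u=\mathrm{id}-u^2(Df)f+O(u^3),$$
so small steps produce the first new direction with only one sign. We remove this obstruction with steps that are large enough to reverse the coordinate axes.

An $r$-*jet* is a Taylor polynomial of degree $r$ at $0$. Let $\mathsf G_r$ be the Lie group, under truncated composition, of $r$-jets that fix $0$ and have an invertible diagonal linear part. When all $1+u_s\lambda_i\neq0$, let $\Theta_p(u)\in\mathsf G_r$ be the $r$-jet of $\phi_{u_p}\circ\dots\circ\phi_{u_1}$.

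**Theorem 2.** (Euler Steps Generate All Diagonal Jets) *Let $d,r\ge2$, and let $f(y)=Hy+\frac12T[y,y]+O(|y|^3)$ be a smooth vector field. Suppose that $H=\operatorname{diag}(\lambda_i)$ has distinct nonzero entries and that every $T_{ijk}=\partial_j\partial_kf_i(0)$ is nonzero. Then for every $J\in\mathsf G_r$ there are $p$ and $u\in\mathbb R^p$ such that $\Theta_p(u)=J$ and $\Theta_p$ is a submersion at $u$.*

At high noise, almost all samples lie close to $0$ in the rescaled coordinates, so jets control them accurately. Translations are still missing. We obtain them by amplifying the small drift of an ordinary denoising step. Jets and translations together implement a lookup table.

### 3.4 Generating Domain Flows via Scheduled Terra

The map $\iota$ in Theorem 1 does not depend on the target points. One noise vector therefore follows one particle through a whole family of targets, which is what morphing requires.

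**Corollary 1.** (Domains and Domain Flows) *Consider the model (1) under Assumption 1. Let $U$ be a random vector in a bounded set $\Omega\subset\mathbb R^k$, with $k\ge1$, and let $F_\theta:\Omega\to B_R$, $\theta\in[0,1]$, be $1$-Lipschitz maps. For each $\delta>0$ and all small $\varepsilon$, there are a coupling of $Z$ with $U$ and schedules of at most $\varepsilon^{-k-\delta}$ steps, with common noise levels, whose outputs satisfy*
$$\sup_{\theta}\big(\mathbb E\,|G_\theta(Z)-F_\theta(U)|^2\big)^{1/2}\le\varepsilon. \tag{3}$$
*In particular, $\varepsilon^{-d-\delta}$ steps suffice for:*

*(a) any distribution on $B_R$, up to $W_2$ error $\varepsilon$;*

*(b) the path $(1-\theta)X_0+\theta X_1$, in the sense of (3), for any $W_2$-optimal coupling $(X_0,X_1)$ of two distributions on $B_R$.*

### 3.5 Optimality and Obstructions

The schedules in Corollary 1 are described by $O(\log(1/\varepsilon))$ bits per step. A standard entropy argument shows that their length has the best possible exponent.

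**Proposition 2.** (Optimal Exponent) *Suppose that every distribution on $B_R$ is within $W_2$ distance $\varepsilon$ of the output law of a schedule with at most $S$ steps, each described by $O(\log(1/\varepsilon))$ bits. Then $S=\Omega(\varepsilon^{-d}/\log(1/\varepsilon))$.*

**Proposition 3.** (Obstructions) *In the model (1), some point mass cannot be approximated by any schedules if either (a) the two supports have disjoint convex hulls, or (b) both domains are invariant under the same orthogonal map $O\ne I$.*

Translating one domain of any pair far enough gives case (a), so centering cannot be dropped. Case (b) includes centered pairs, so genericity cannot be dropped either.

## 4 Conclusion and Future Works

In the affine model with exact endpoints, two generic centered domains suffice to generate every compactly supported domain. The schedule of the time variable carries all information about the target, at a near-optimal rate. Two questions remain open: what bounded schedules can generate, and whether the result survives nonlinear dependence on $t$.

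## A Proofs

### A.1 Proof of Theorem 2

Write $[X,Y]=(DY)X-(DX)Y$. Let $\mathcal P_k$ be the space of homogeneous polynomial vector fields of degree $k$. The Lie algebra $\mathfrak g_r$ of $\mathsf G_r$ is the sum of the diagonal linear fields and $\mathcal P_2,\dots,\mathcal P_r$.

**Lemma 1.** *For $d,k\ge2$, the brackets $[P,Q]$ with $P\in\mathcal P_2$ and $Q\in\mathcal P_k$ span $\mathcal P_{k+1}$.*

*Proof.* The span is invariant under linear changes of coordinates. Also, $\mathcal P_{k+1}$ is spanned by the fields $\ell(y)^{k+1}v$, with $\ell$ linear and $v$ constant. It therefore suffices to obtain $y_1^{k+1}\partial_2$ and $y_1^{k+1}\partial_1$. We have
$$[y_1^2\partial_1,y_1^k\partial_2]=k\,y_1^{k+1}\partial_2,\qquad [y_1^2\partial_1,y_1^k\partial_1]=(k-2)\,y_1^{k+1}\partial_1 .$$
For $k=2$, use $[y_1^2\partial_2,y_1y_2\partial_1]+2[y_1^2\partial_1,y_1y_2\partial_2]=y_1^3\partial_1$. □

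**Lemma 2.** *Under the hypotheses of Theorem 2, the $r$-jets of the fields $(Df)^jf$, $j\ge0$, generate $\mathfrak g_r$.*

*Proof.* Let $\mathfrak h\subset\mathfrak g_r$ be the generated algebra. For every polynomial $q$, it contains $q(Df)f$, whose linear part is $q(H)H$. By interpolation, every diagonal linear part occurs.

Let $\mathcal V\subset\mathcal P_2$ consist of the quadratic parts of those elements of $\mathfrak h$ whose linear part vanishes. Then $\mathcal V$ is invariant under brackets with all diagonal linear fields. The monomial $y_jy_k\partial_i$ is a common eigenvector of these brackets, with weight $e_j+e_k-e_i$. Hence $\mathcal V$ contains each weight component of each of its elements.

Fix $i$. Choose $q$ with $q(\lambda_l)=0$ and $q'(\lambda_l)=\mathbf 1_{l=i}$ for all $l$. The derivative of $q$ at the matrix $H$ multiplies entry $(l,l')$ by the divided difference $q[\lambda_l,\lambda_{l'}]$. This is $1$ if $l=l'=i$ and $0$ otherwise. Thus
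$$q(Df)f=\lambda_i\sum_kT_{iik}\,y_iy_k\partial_i+O(|y|^3).$$
The terms have distinct weights $e_k$, so every $y_iy_k\partial_i$ lies in $\mathcal V$. Next,
$$[f,(Df)f]=D^2f[f,f]=\sum_{i,j,k}T_{ijk}\lambda_j\lambda_k\,y_jy_k\partial_i+O(|y|^3).$$
The monomials with $i\notin\{j,k\}$ have nonzero coefficients, and each is the only quadratic monomial of its weight. So $\mathcal V=\mathcal P_2$.

By Lemma 1 and induction, every element of $\mathcal P_k$, $2\le k\le r$, is the leading part of an element of $\mathfrak h$. Hence $\mathfrak h=\mathfrak g_r$. □

*Proof of Theorem 2.* Let $\mathsf R\subset\mathsf G_r$ be the set of values $\Theta_p(u)$ at points where $\Theta_p$ is a submersion. This set is open. It is closed under composition with any $\Theta_{p'}(u')$, and in particular it is a semigroup. We show that $\mathsf R=\mathsf G_r$.

*Step 1: $\mathsf R$ is nonempty.* Choose $p$ and $u^0$ to maximize the rank of $d\Theta_p(u^0)$. The rank is constant near $u^0$, so a neighborhood of $u^0$ maps onto a submanifold $\mathcal M$. For small $v$, the map $(u,v)\mapsto\phi_v\circ\Theta_p(u)$ cannot have larger rank. Its $v$-derivative is therefore in the span of its $u$-derivatives. Pulling back by $\phi_v$ gives
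$$\big((I+vDf)^{-1}f\big)\circ J\in T_J\mathcal M\qquad\text{for all }J\in\mathcal M .$$
Differentiating at $v=0$ shows that the right-invariant fields $J\mapsto((Df)^jf)\circ J$ are tangent to $\mathcal M$. So are their brackets. By Lemma 2, $\mathcal M$ has full dimension.

*Step 2: every invertible diagonal matrix $E$ is the linear part of an element of $\mathsf R$.* The linear part of $\phi_{u_d}\circ\dots\circ\phi_{u_1}$ has entries $\Psi_i(u)=\prod_{s=1}^d(1+u_s\lambda_i)$. At $u_s=-1/\lambda_s$ we have $\Psi=0$. The Jacobian there is diagonal, with entries $\lambda_i\prod_{s\ne i}(1-\lambda_i/\lambda_s)\neq0$. So the image of $\Psi$ contains a neighborhood of $0$.

For large $v$, that neighborhood contains $(I+vH)^{-1}E$. Appending $\phi_v$ gives linear part $E$, and all factors are invertible because $E$ is. Since $E$ was arbitrary, composing with the element from Step 1 proves the claim.

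*Step 3: $\mathrm{id}\in\mathsf R$.* Let $\mathsf R_k$ be the image of $\mathsf R$ in $\mathsf G_k$, which is an open semigroup. By Step 2, $\mathsf R_2$ contains a jet $-y+Q(y)$ with $Q\in\mathcal P_2$. Its square is $y-Q(y)+Q(-y)=y$. Thus $\mathrm{id}\in\mathsf R_2$.

Suppose that $\mathrm{id}\in\mathsf R_k$, where $2\le k<r$. Then $\mathsf R_k$ contains the identity component of $\mathsf G_k$. The set
$$\mathcal C=\{Y\in\mathcal P_{k+1}:\mathrm{id}+Y\in\mathsf R_{k+1}\}$$
is open and closed under addition. We must show that $0\in\mathcal C$.

Take $P\in\mathcal P_2$ and $Q\in\mathcal P_k$. Choose $a,a',b,b'\in\mathsf R_{k+1}$ whose $k$-jets are, respectively, $\mathrm{id}+P$, its inverse, $\mathrm{id}+Q$, and its inverse. Then $aa'=\mathrm{id}+Y_1$ and $bb'=\mathrm{id}+Y_2$, with $Y_1,Y_2\in\mathcal P_{k+1}$. These two jets commute with every $(k+1)$-jet whose linear part is $I$.

For an integer $M\ge1$, the jets $a^M$ and $b^M$ have leading nonlinear parts $MP$ and $MQ$. Their group commutator in $\mathsf G_{k+1}$ is $\mathrm{id}-M^2[P,Q]$. Hence
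$$a^Mb^Ma'^Mb'^M=\mathrm{id}-M^2[P,Q]+M(Y_1+Y_2).$$
The left side lies in $\mathsf R_{k+1}$. So $M^{-2}\mathcal C$ contains a vector within $O(1/M)$ of $-[P,Q]$. Replacing $P$ by $-P$ gives the opposite sign.

By Lemma 1, finitely many such brackets form a basis of $\mathcal P_{k+1}$. For large $M$, the convex hull of $\mathcal C$ therefore contains $0$. Write $\sum_i\alpha_ic_i=0$, with $\alpha_i>0$ and $c_i\in\mathcal C$. Perturb the $\alpha_i$ to positive rationals, and adjust $c_1$ within the open set $\mathcal C$ to keep the equality. Clearing denominators expresses $0$ as a sum of elements of $\mathcal C$. This completes the induction.

*Step 4.* By Step 3, $\mathsf R$ contains the identity component of $\mathsf G_r$. The components are indexed by the signs of the linear part, so by Step 2 it meets all of them. Since $\mathsf R$ is a semigroup, $\mathsf R=\mathsf G_r$. □

### A.2 Proof of Theorem 1

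Define
$$m_j(y,a)=\frac{\int x\,e^{\langle x,y\rangle-a|x|^2/2}\,d\mu_j}{\int e^{\langle x,y\rangle-a|x|^2/2}\,d\mu_j},\qquad g=m_1-m_0 .$$
These functions and all their derivatives are bounded, because the supports are compact. Put $h=1/\sigma$ and $z=x/\sigma$. Then $D_j(x,\sigma)=m_j(hz,h^2)$. A step (2) from level $h$ to level $h+\Delta$ becomes
$$z\mapsto z+\Delta\,\big(m_0+t\,g\big)(hz,h^2). \tag{4}$$
We call $\Delta$ the *length* of the step. The sampler starts at $z=Z$, and its last step outputs $(m_0+tg)(hz,h^2)$. Since the means vanish,
$$m_0(0,0)=0,\qquad g(y,0)=Hy+\tfrac12T[y,y]+O(|y|^3),\qquad \partial_ag(0,0)=-\tfrac12\omega .$$

Throughout, $n$ is large, and implied constants do not depend on $n$, $N$ or the target. We start at $h_0=n^{-\delta/3}$. Before the last step we will use at most $n^2$ steps, each of length at most $n^{-3}$. All levels therefore stay in $[h_0,2h_0]$.

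**Moving coordinates.** By the implicit function theorem, for small $a$ the field $g(\cdot,a)$ has a zero $y^*(a)=\frac a2H^{-1}\omega+O(a^2)$ that is smooth in $a$. Hence
$$z^*(h)=y^*(h^2)/h=\tfrac h2H^{-1}\omega+O(h^3)$$
is smooth at $h=0$. The matrix $D_yg(y^*(h^2),h^2)$ is a difference of covariance matrices, and it has simple eigenvalues for small $h$. So it has an orthogonal eigenvector matrix $O_h$ that is smooth in $h$, with $O_0=I$. At level $h$ we describe the state by
$$w=\frac{O_h^\top(z-z^*(h))}{\log n},\qquad\text{and we set }\rho=h\log n\le n^{-\delta/4}.$$

**Lemma 3.** *Fix $r\ge2$, $A\geq1$ and a compact set $\mathcal K\subset\mathsf G_r$. There is $p$ with the following property. For large $n$, every level $h\in[h_0,2h_0]$ and every $J\in\mathcal K$, some $p$ steps of length $\eta=n^{-r-3}$ act on $|w|\le A$ as*
$$w\mapsto\rho^{-1}J(\rho w)+O(\rho^r).$$
*Their times are integers of size at most $n^{r+4}$.*

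*Proof.* Put $\xi=\rho w=O_h^\top(hz-y^*(h^2))$ and
$$f_h(\xi)=O_h^\top g\big(y^*(h^2)+O_h\xi,\,h^2\big).$$
This field is smooth in $(\xi,h)$, vanishes at $\xi=0$, and has a diagonal linear part. The field $f_0$ satisfies the hypotheses of Theorem 2.

Apply the implicit function theorem at the submersions given by Theorem 2, with $h$ as a parameter, and cover $\mathcal K$ by finitely many of the resulting neighborhoods. For all small $h$, every $J\in\mathcal K$ is then the $r$-jet of a composition of $p$ maps $\mathrm{id}+u_sf_h$ with bounded $u_s$. Padding with $u_s=0$ makes $p$ uniform. The composition equals $J(\xi)+O(|\xi|^{r+1})$.

Let $t_s$ be the integer nearest to $u_s/(h\eta)$. Keep the coordinate $\xi$ of the starting level during the $p$ steps. The level changes by at most $p\eta$. By (4), step $s$ therefore differs from $\mathrm{id}+u_sf_h$ by $O(\eta/h)$ on bounded sets of $\xi$. In the coordinate $w$, the total extra error is $O(\eta/h^2)=O(\rho^r)$. Passing to the coordinates of the final level adds $O(\eta)$. □

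**Realizable maps.** Consider a family of maps $F$ in the coordinate $w$, each with a specified domain and possibly depending on $n$. We call the family *realizable at cost $c$* if, for every integer $K\ge1$, there is $K'$ such that the following holds for large $n$. For each $F$ and each starting level, some sequence of $O(c\,h_0^{-2}\log n)$ steps satisfies these conditions:

- If $w$ is in the domain of $F$ and $|w'-w|\le n^{-K'}$, the steps send $w'$ to within $n^{-K}$ of $F(w)$.
- The times are integers of size $n^{O(1)}$.
- The sequence of lengths does not depend on $F$ or on the starting level, and each length is at most $n^{-3}$.

Constants may depend on $K$ and on the family. A composition of a bounded number of realizable maps with compatible domains is realizable, and the costs add. To see this, choose the accuracies backwards from the last map.

**Lemma 4.** *Fix $A\ge1$. The following maps are realizable at cost $1$.*

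*(a) Diagonal sign matrices, on $B_A$.*

*(b) Time-$\log n$ maps of polynomial fields $P$ of degree at most $3$ with $P(0)=0$, a diagonal linear part, and coefficients bounded by $A$. The domain is the set of points whose trajectory stays in $B_A$.*

*Proof.* Part (a) is Lemma 3 with $r$ large.

For (b), let $M=\lceil h_0^{-2}\log n\rceil$ and $\tau=(\log n)/M\le h_0^2$. In the coordinate $\xi=\rho w$, the time-$\tau$ map of $P$ is the time-one map of $\tau\rho P(\xi/\rho)$. This field has coefficients at most $A\tau/\rho^2\le A/\log^2n$. Its time-one map thus has bounded derivatives of order $r+1$ on the unit ball, and its $r$-jet lies in a fixed compact subset of $\mathsf G_r$. By Lemma 3, $p$ steps reproduce the time-$\tau$ map on $B_{A+1}$ with error $O(n^{-\delta r/4})$.

Do this $M$ times, each time at the current level. Let $L$ be a common Lipschitz constant of the fields on $B_{A+2}$; it does not depend on $r$. While the error is at most $1$, each repetition multiplies it by at most $e^{L\tau}$ and adds $O(n^{-\delta r/4})$. The final error is at most
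$$n^L\big(n^{-K'}+O(Mn^{-\delta r/4})\big).$$
This is below $n^{-K}$ once $K'$ and $r$ are large enough. □

**Lemma 5.** *The translations $w\mapsto w+\beta$ with $|\beta|\le1$ are realizable on $B_2$ at cost $1$.*

*Proof.* Put $\zeta=w\log n$. In the moving coordinates, a step with $t=0$ and length $\Delta$ is a smooth function of $(\zeta,h,\Delta)$, and it is the identity at $\Delta=0$. It can therefore be written as $\zeta\mapsto\zeta+\Delta V(\zeta,h,\Delta)$ with $V$ smooth. By (4),
$$V(0,0,0)=m_0(0,0)-\frac{dz^*}{dh}(0)=-\tfrac12H^{-1}\omega .$$
Every coordinate of this vector is nonzero.

Given $K$, change $\beta$ by $O(n^{-K-1})$ so that all $|\beta_i|\ge n^{-K-1}$. Set $\Delta=n^{-2K-4}$ and
$$E=\operatorname{diag}\left(\frac{\Delta\,V_i(0,h,\Delta)}{\beta_i\log n}\right),$$
where $h$ is the level at which the step will be taken. The entries of $E$ have absolute values in $[n^{-2K-5},n^{-K-2}]$, and $\|E\|\|E^{-1}\|=O(n^{K+1})$.

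Apply $E$, then the step, then $E^{-1}$. The result is
$$w+\beta+O\big(\Delta\|E\|\|E^{-1}\|\big)=w+\beta+O(n^{-K-3}).$$

Each of $E$ and $E^{-1}$ is a sign matrix composed with the time-$\log n$ map of a diagonal linear field with coefficients at most $2K+5$. By Lemma 4, they are realizable on $B_2$ and $E(B_4)$ respectively. The middle step is $2$-Lipschitz, so their errors can be made as small as required. The lengths used to realize $E$ do not depend on $E$, so the level $h$ is known in advance. □

**Lemma 6.** *Let $N\le n$ and $1\le k\le d$. Take $q_1\le\dots\le q_{N-1}$ in $[-\frac14,\frac14]$, and put $q_0=-\infty$ and $q_N=\infty$. Take $v_1,\dots,v_N\perp e_k$ with $|v_i|\le\frac18$. The lookup maps*
$$w\mapsto w+v_i\qquad\text{for }|w|\le\tfrac14,\quad q_{i-1}+n^{-7}\le w_k\le q_i-n^{-7},$$
*are realizable at cost $N$.*

*Proof.* Given $K$, let $A=K+8$. The time-$\log n$ map of $\dot s=As(1-s^2)$ on $[-1,1]$ is
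$$\Phi(s)=\frac{s}{\sqrt{s^2+(1-s^2)n^{-2A}}}.$$
The function $\psi=(1+\Phi^3)/2$ is increasing, takes values in $[0,1]$, and is $2n^A$-Lipschitz. For $n^{-7}\le|s|\le1$, it differs from $\mathbf 1_{s>0}$ by at most $n^{14-2A}$.

Let $|q|\le\frac14$, and let $\beta\perp e_k$ with $|\beta|\le\frac14$. On $B_{1/2}$, the shear $w\mapsto w+\beta\,\psi(w_k-q)$ is the composition of five maps:

1. translation by $-qe_k$;
2. $w_k\mapsto\Phi(w_k)$;
3. $w\mapsto w+\beta w_k^3/2$;
4. $w_k\mapsto\Phi^{-1}(w_k)$;
5. translation by $qe_k+\beta/2$.

Maps 2–4 are flows of the kind in Lemma 4, and all trajectories stay in $B_2$. By Lemmas 4 and 5, the shear is realizable at cost $1$.

Now translate by $v_1$, and apply the shears with $q=q_j$ and $\beta=v_{j+1}-v_j$ for $j=1,\dots,N-1$. None of these maps changes $w_k$. Since $\psi(w_k-q_j)$ is nonincreasing in $j$, every partial displacement is a convex combination of the $v_i$. All intermediate points thus lie in $B_{3/8}$. On the stated domain, the total displacement is within $n^{15-2A}=n^{-2K-1}$ of $v_i$.

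Realize each of these $N$ maps on $B_{1/2}$ with error $\epsilon=n^{-A-K-3}$, and allow an input error $\epsilon$. The $k$-th coordinate then deviates by at most $2n\epsilon$ throughout. Each map adds at most $\epsilon+n^{A+1}\epsilon$ to the total error. By induction, the computed points stay in $B_{1/2}$, and their error is at most $3n^{A+2}\epsilon=3n^{-K-1}$. □

*Proof of Theorem 1.*

*The partition.* Initially $w$ is Gaussian, with mean $o(1)$ and covariance $I/\log^2n$. Choose quantiles $q_i$ with $\mathbb P(q_{i-1}<w_1\le q_i)=\pi_i$, and let $\iota(Z)$ be the index of the interval that contains $w_1$. Call $Z$ *good* if $|w|\le\frac1{10}$ and $w_1$ is at distance at least $n^{-7}$ from every $q_i$. Then
$$\mathbb P(Z\text{ is not good})\le e^{-\Omega(\log^2n)}+Nn^{-7}\log n\le n^{-5}.$$
Clipping $q_1,\dots,q_{N-1}$ to $[-\frac14,\frac14]$ preserves the index and the margin of each good point.

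*The last step.* We take the last step at the final level $h$, with $t=\lceil1/h\rceil$. Its output is
$$\Gamma(z)=m_0(hz,h^2)+t\,g(hz,h^2).$$
This map is $O(1)$-Lipschitz and is bounded by $O(1/h)$. On bounded sets it equals $Hz+O(h)$.

Apply Brouwer's theorem to $z\mapsto z+H^{-1}(b_i-\Gamma(z))$ on the ball of radius $\|H^{-1}\|(R+1)$. This gives a solution of $\Gamma(z)=b_i$. Its coordinate $w$ has norm $O(1/\log n)$.

Sort these $N$ points by their second coordinate, and add $jn^{-3}$ to the second coordinate of the $j$-th one. Call the results $c_i$, keeping the original labels. Each point has moved by at most $n^{-2}$, each has norm at most $\frac1{10}$, and their second coordinates are at least $n^{-3}$ apart.

*The table.* Before the last step, apply the following four maps.

1. Multiply coordinates $2,\dots,d$ by $n^{-4}$.
2. Read the index $i$ from $w_1$, and add $(0,c_{i2},\dots,c_{id})$.
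3. Multiply coordinate $1$ by $n^{-4}$.
4. Read the index $i$ from $w_2$, and add $c_{i1}e_1$. The thresholds are the midpoints between consecutive values of $c_{i2}$.

Maps 1 and 3 are covered by Lemma 4, and maps 2 and 4 by Lemma 6. A good point stays in $B_{1/5}$. Before map 4, its second coordinate is within $n^{-4}$ of $c_{i2}$, so it has the required margin. The composition sends a good $w$ to $c_{\iota(Z)}+n^{-4}w$.

Realize the composition with error $n^{-4}$. Including the last step, this uses
$$O(Nn^{2\delta/3}\log n)\le Nn^\delta\le n^2$$
steps. Their lengths do not depend on the thresholds or on the $c_i$. The final level, which was used to define the $c_i$, is therefore fixed in advance.

*The error.* For good $Z$, the output is within $O(n^{-2}\log n)$ of $b_{\iota(Z)}$. For every $Z$, the error is at most $R+\sup|\Gamma|\le n$. The mean squared error is thus at most $O(n^{-4}\log^2n)+n^{-3}\le n^{-2}$. □

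### A.3 Proofs of the Remaining Statements

*Proof of Proposition 1.* Let $\Pi_i=\prod_{l\ne i}(H-\lambda_lI)$. This matrix vanishes if $\lambda_i$ is repeated. Otherwise it is a nonzero multiple of the projection onto the $i$-th eigenvector. For centered domains, Assumption 1 is therefore equivalent to
$$\det H\cdot\prod_i|\Pi_i\omega|^2\cdot\prod_{i,j,k}\big\|T(\Pi_i\,\cdot\,,\Pi_j\,\cdot\,,\Pi_k\,\cdot\,)\big\|_F^2\neq0 .$$
This expression is a symmetric polynomial in the eigenvalues, with coefficients polynomial in $(H,T)$. It is thus a polynomial in $(H,T)$, and hence in the training points. It remains to find one configuration at which it is nonzero.

Put all $N_0$ points at the origin. Consider frames $(f_1,\dots,f_d)$ of orthonormal mean-zero functions on $N_1$ equally likely indices. Each moment $\mathbb E f_if_jf_k$ is nonzero for some frame, as the following vectors show after padding with zeros and normalizing.

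- For repeated indices, use $(1,1,-2)$ and $(1,-1,0)$.
- For three distinct indices, which requires $N_1\ge4$, use $(1,1,-1,-1)$, $(1,-1,1,-1)$ and $(1,-1,-1,1)$.

Sign changes reach every component of the manifold of frames. By analyticity, some frame has all these moments nonzero. Take the points with coordinates $\sqrt{\lambda_i}f_i$, for distinct $\lambda_i>0$. Then $H=\operatorname{diag}(\lambda_i)$ and all $T_{ijk}\ne0$. Finally, $\omega_i=\sqrt{\lambda_i}\sum_j\lambda_j\,\mathbb Ef_if_j^2$ is nonzero for generic $\lambda$. □

*Proof of Corollary 1.* Partition $\Omega$ into $N=O(\varepsilon^{-k})$ nonempty cells of diameter at most $\varepsilon/2$. Let $\pi_i$ be the probability that $U$ lies in cell $i$, and choose a point $u_i$ in that cell. Apply Theorem 1 with $n=\max\{N,\lceil2/\varepsilon\rceil\}$, exponent $\min\{1,\delta/(2k)\}$, and $b_i=F_\theta(u_i)$. The map $\iota$ and the noise levels do not depend on $\theta$. Couple $U$ and $Z$ so that $U$ lies in cell $\iota(Z)$. The triangle inequality gives (3).

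For (a), take $\Omega=B_R$ and $F_\theta=\mathrm{id}$.

For (b), we use Minty's parametrization [14]. Any two points in the support of an optimal coupling satisfy $\langle x_0-x_0',x_1-x_1'\rangle\ge0$. Hence
$$|x_0-x_0'|^2+|x_1-x_1'|^2\le|(x_0+x_1)-(x_0'+x_1')|^2 .$$
So $X_0$, $X_1$ and their convex combinations are $1$-Lipschitz functions of $U=X_0+X_1\in B_{2R}$. □

*Proof of Proposition 2.* Choose $2M$ points of $B_R$ at mutual distance at least $6\varepsilon$, with $M=\Omega(\varepsilon^{-d})$, and group them into $M$ pairs. A word in $\{0,1\}^M$ selects one point from each pair, and so defines a uniform measure on $M$ points.

For $M\ge8$, the Varshamov–Gilbert bound [19, Lemma 2.9] gives at least $2^{M/8}$ words at mutual Hamming distance at least $M/8$. Their measures are at mutual $W_2$ distance at least $6\varepsilon/\sqrt8>2\varepsilon$, so they need distinct schedules. There are only $2^{O(S\log(1/\varepsilon))}$ schedules. □

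*Proof of Proposition 3.* (a) Every output has the form $x=a+t(b-a)$, with $a$ and $b$ in the two convex hulls. By separation, there are a unit vector $e$ and $c>0$ with $\langle b-a,e\rangle\ge c$ for all such $a$ and $b$. Thus $|t|\le C(1+|\langle x,e\rangle|)$, and so $|x|\le C'(1+|\langle x,e\rangle|)$, with constants independent of the schedule. This closed set omits all distant points of $e^\perp$.

(b) Each step (2) commutes with $O$, so every output law is invariant under $O$. A point mass at any $x$ with $Ox\ne x$ cannot be a limit of such laws. □

## B Limitations

We assume exact denoisers at the endpoints and affine dependence on $t$. Adapters in the hidden layers of a nonlinear network, as used in the experiments of [22], are not covered. An adapter confined to a linear output layer needs rank $d$ for $H$ to be invertible. The result shows that no capacity is needed beyond what fits the two domains; it does not show that this capacity is small.

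The schedules use times far outside $[0,1]$. They place all steps but the last in a narrow window of high noise, and we do not claim robustness to errors in the denoiser. The constants depend on $d$ and on the domains, and we have not estimated them. The lower bound applies to schedules with logarithmically many bits per step, and does not cover schedules of unlimited precision.
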